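# BACK-TO-BACK WRITES LIMIT THE LENGTH GENERALIZATION OF MINIBATCH ADAM IN A FORGETTING-ATTENTION MODEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a two-layer forgetting-attention model of latest-value retrieval, full-batch Adam with zero scalar stabilizers was recently shown to learn a retrieval range that diverges. Gradient descent stops two records beyond the largest training lag $R$. The training population in that result never places a stale copy of the queried key immediately before the target. We show that this omission matters. Keep the model, the stabilizers, and the $1/(t+1)$ schedule, and add one correctly labeled three-record example, with any positive weight, on every second step. Adam's range then fails to diverge, for every width, all learning-rate multipliers, and every initialization with balanced scalar factors. The same holds almost surely for minibatches of any fixed size, on any finite training set containing the original rows and one such example. We also determine the exact cutoff in a natural case. If a run with diverging range is continued, sufficiently late, by per-sample Adam on all bounded-length inputs of lag at most $R$, its training loss tends to zero and its range falls permanently to $R+1$. This requires $R\ge3$ and a condition on the positional offset that holds at offset zero. The cause is an approximate conservation law linking key matching to key–value binding. In the same continuation, scheduling the binding gate instead of learning it preserves a diverging range.

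## 1 INTRODUCTION

A sequence model trained on short inputs may or may not remain accurate on longer ones, and the optimizer can decide which. Anonymous (2026) proves this for *latest-value retrieval*, where a stream assigns values to keys and a query requests the most recent value of one key. In a two-layer model with learned recency, and under suitable learning rates, gradient descent (GD) retrieves through lag $R+2$ and no further. Full-batch Adam retrieves over a range that grows in proportion to its cumulative learning rate. That work leaves open the extension to standard minibatch training.

The separation is proved on a designed population. Whenever a key is overwritten there, another key stands between the stale value and the new one. Ordinary streams also contain *corrections*, in which a key is written and then immediately rewritten. We ask whether Adam's guarantee survives when the batches include them.

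**Architecture.** The first layer binds each value to its key, with some leakage from the preceding record's key. The second layer matches the query against these bound keys and penalizes distance. On the designed population, leakage never helps once matching has been learned, and Adam removes it. On a correction, leakage helps the model identify the second write. We show that this small benefit changes what Adam learns about distant targets.

**Our contribution.** All results use zero scalar stabilizers, positive momentum, balanced scalar factors, and the $1/(t+1)$ schedule.

- **One correction prevents a diverging range.** Suppose the data contain spaced overwrites for all key pairs and at least one correction, and the batches vary as in Assumption B. Then some fixed lag is failed infinitely often, for every width, multiplier choice, and initialization (Theorem 1(a)).
- **A sharp boundary at $R+1$.** Suppose also that the table stabilizer is positive and attention on wrong training values vanishes. Under mild lower bounds on $R$, these failures occur by lag $R+2$ (Theorem 1(b)). Late continuation on unrestricted short inputs gives range exactly $R+1$ (Theorem 2). This is below the range GD attains on the original population.
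- **The learned gate is responsible.** With the same continuation data and batches, a fixed schedule for the binding gate keeps the range growing (Proposition 3).

### 1.1 Related work

**Forgetting and learned retrieval.** The recency penalties are learned versions of the ALiBi slope (Press et al., 2022), or data-independent versions of the forget gate of Lin et al. (2025). We take the task, the model, and the use of attention odds from Anonymous (2026), which is the closest work. It gives a lower bound on Adam's range and no upper bound.

**Length generalization.** Singh et al. (2026) relate extrapolation in fixed-offset retrieval to positional encodings and implicit bias. Kamber & Parhi (2026) study the harm done by large learning rates in linear recurrent networks. Our obstruction comes from additional correct data and persists at every step amplitude.

**Implicit bias.** Full-batch Adam (Kingma & Ba, 2015) without a stabilizer maximizes the $\ell_\infty$ margin on separable data (Zhang et al., 2024). This bias depends on the stabilizer (Fan & Szepesvári, 2026), the schedule (Gronich & Vardi, 2026), and the batching (Baek et al., 2025). Lemma 4 adapts the device, used by Baek et al., of evaluating past batch gradients at the current iterate. That gradient noise shortens Adam's steps is discussed by Balles & Hennig (2018).

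**Conservation laws.** Marcotte et al. (2025) observe that an idealized Adam flow conserves $|U|-|V|$ when the loss depends only on a scalar product $UV$. Our law has the same algebraic origin. Here it links different layers, holds approximately for discrete minibatch Adam, and takes effect once the model extrapolates beyond its training lags.

## 2 LATEST-VALUE RETRIEVAL WITH CORRECTIONS

### 2.1 Task, training rows, and test error

There are $n\ge2$ keys. An input is $X=((a_1,y_1),\dots,(a_L,y_L);?a)$, where $y_i\in\{\pm1\}$ and the query key $a$ occurs among the records. The *target* $i_*$ is its last occurrence. The label is $y_{i_*}$ and the *lag* is $L-i_*+1$.

Record $i$ is *on-key* if $a_i=a$ and *off-key* otherwise. It is *wrong* if $y_i\ne y_{i_*}$. Its *predecessor* is the key $a_{i-1}$, with the convention $a_0=a_1$. For $b\ne a$ and $i_*\ge3$, we distinguish two kinds of row.

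- A **spaced overwrite** for $(a,b)$ has $(a_{i_*-3},\dots,a_{i_*})=(a,a,b,a)$, with record $i_*-2$ wrong.
- A **correction** for $(a,b)$ has $(a_{i_*-2},a_{i_*-1},a_{i_*})=(b,a,a)$, with record $i_*-1$ wrong.

A shortest correction is
$$U=((b,+1),(a,-1),(a,+1);?a).$$

The *original population* $\pi^\circ$ of Anonymous (2026) mixes three families over all distinct $a,b$ and both global signs:

- calibration rows $((a,+1);?a)$;
- recall rows $((a,+1),(b,-1)^{\ell-1};?a)$, for $2\le\ell\le R$;
- overwrite rows $((a,-1)^2,(b,-1)^j,(a,+1);?a)$, for finitely many $j\ge1$ including $j=1$.

It contains a spaced overwrite for every pair and no correction.

Let $\mathcal E_t(r)$ be the supremum, over all inputs of lag at most $r$, of the probability of the wrong answer at step $t$. The *retrieval range* $r_t$ is the largest $r\ge0$ such that every input of lag at most $r$ has correct-answer probability above $1/2$. Both definitions allow arbitrarily long prefixes.

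### 2.2 The two-layer model

The parameters are tables $Q,K\in\mathbb R^{n\times d}$ and scalars $q,p,u,v,x,w$. Fix $c_0>0$ and a positional offset $D\in\mathbb R$, and let $\sigma$ be the sigmoid. The matching gain, recency penalty, and binding leakage are
$$m=c_0qp,\qquad h=\operatorname{softplus}(x),\qquad \rho=\sigma\big(D-2\operatorname{softplus}(uv)\big).$$
The attention weights $\alpha_i$ are the softmax of
$$s_i=m\langle Q_a,(1-\rho)K_{a_i}+\rho K_{a_{i-1}}\rangle-(L-i+1)h.$$
Answer $y$ has probability $\sigma(yw\sum_i\alpha_iy_i)$. If $W_X$ is the total attention on wrong records, the cross-entropy loss is $\ell_X=\operatorname{softplus}(-w(1-2W_X))$.

Define the raw gaps, matching advantages, and leakage penalties by
$$\Delta_{ab}=\langle Q_a,K_a-K_b\rangle,\qquad M_{ab}=m\Delta_{ab},\qquad Z_{ab}=\rho M_{ab}.$$
Their relevant extremes are
$$M=\min_{a\ne b}M_{ab},\qquad Z=\max_{a\ne b}Z_{ab},\qquad J=\min_{a,b,\;c\ne a}(M_{ac}-Z_{ab}).$$
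With $k_i=i_*-i$, the *odds* $o_i=\alpha_i/\alpha_{i_*}$ satisfy
$$\log o_i=-k_ih-(1-\rho)M_{a,a_i}-\rho M_{a,a_{i-1}}+Z_{a,a_{i_*-1}}. \tag{1}$$

## 3 DATA-DEPENDENT LIMITS ON THE RETRIEVAL RANGE

### 3.1 Optimizer, data, and batch assumptions

Let $\mathcal X$ be a finite set of correctly labeled inputs. Step $t$ uses the loss $\sum_{X}\pi_t(X)\ell_X$ for a *batch* $\pi_t\in[0,\infty)^{\mathcal X}$.

We run bias-corrected Adam from zero moments, with $\beta_1>0$, $\beta_1^2<\beta_2<1$, and no weight decay. The scalars have stabilizer zero, with $0/0=0$. The tables have stabilizer $E\ge0$. The base rate and its cumulative sum are
$$\eta_t=\frac{\eta^*}{t+1},\qquad S_t=\sum_{s<t}\eta_s.$$
The groups $(q,p)$, $(u,v)$, $x$, $w$, $(Q,K)$ have positive multipliers $\lambda_m,\lambda_g,\lambda_x,\lambda_w,\lambda_T$. The initialization is *balanced*: $q_0=p_0$ and $u_0=v_0$. By symmetry these equalities persist.

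**Assumption A (data).** $\mathcal X$ contains a spaced overwrite for every ordered pair of distinct keys, and at least one correction.

**Assumption B (batches).** From some step on, the batches lie in a finite set $\Pi$ of nonzero vectors. They are either i.i.d. with support $\Pi$, or *recurrent*, meaning that for some $L_0$ every $L_0$ consecutive batches include all of $\Pi$. The linear span of $\Pi$ contains a vector $\xi$ that is positive on corrections and negative on all other rows.

Assumption B covers three protocols.

1. Minibatches of any fixed size, sampled with replacement from a distribution with support $\mathcal X$.
2. Per-sample training in epochs, with or without reshuffling.
3. Alternation between $\pi^\circ$ and $\pi^\circ+\delta\mathbf 1_U$, for any $\delta>0$.

In the first two, $\Pi$ spans $\mathbb R^{\mathcal X}$. In the third, take $\xi=\mathbf 1_U-\pi^\circ$. Setting $\delta=0$ there gives exactly the algorithm of Anonymous (2026).

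### 3.2 Main results

**Theorem 1 (A ceiling for every balanced initialization).** *Under Assumptions A and B, fix any width, multipliers, amplitude $\eta^*>0$, and balanced initialization. The following hold for every recurrent schedule, and almost surely for i.i.d. batches.*

*(a) The range does not diverge: $\liminf_t r_t<\infty$.*

*(b) Let the integer $R\ge2$ bound the training lags and satisfy $R+1>2e^{-D}$. If some training target has off-key neighbors on both sides, also require $R\ge4$. On any run with $E>0$ and $\max_{X\in\mathcal X}W_X\to0$,*
$$\liminf_t r_t\le R+1.$$

For the original population plus $U$ at $D=0$, the conditions on $R$ hold for every $R\ge2$.

Our second result starts from a run that does generalize. Call an Adam run on the constant batch $\pi^\circ$, with $E>0$, *successful* if its tables converge, all limiting gaps $\Delta_{ab}$ with $a\ne b$ are positive, and
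$$(q_t,u_t,x_t,w_t)/S_t\longrightarrow(\lambda_m,\lambda_g,\lambda_x,\lambda_w). \tag{2}$$

Such runs exist by Anonymous (2026, Theorem 20). That theorem assumes calibration mass above $1/2$, recall mass above $\frac{16}{27}(R-1)e^D$ times the overwrite mass, $q_0=p_0>0$, $u_0=v_0>0$, and $w_0=0$. For each $\zeta\in(0,1)$, it gives multipliers, an amplitude, and a width for which Gaussian or random orthogonal tables yield a successful run with probability at least $1-\zeta$. These runs satisfy $\mathcal E_t(\lfloor cS_t\rfloor)\to0$ for some $c>0$. We use no other result from that work.

**Theorem 2 (Collapse to exactly $R+1$).** *Let $R\ge3$ and $R>2e^{-D}$, and fix a successful run. Let $\mathcal X$ consist of all inputs of lag at most $R$ and length at most $N$, where $N\ge R+1$ is large enough to include the original rows. From step $t_0$ on, continue the run with recurrent batches satisfying Assumption B, for fixed $\Pi$ and $L_0$. For every sufficiently large $t_0$,*
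$$\mathcal E_t(R+1)\longrightarrow0,\qquad \mathcal E_t(R+2)\longrightarrow1.$$
*In particular, every training loss tends to zero and $r_t=R+1$ for all large $t$.*

The proof also gives $\max_XW_X\to0$. Hence the bound in Theorem 1(b) is attained whenever $R\ge4$ and $R>2e^{-D}$.

**Proposition 3 (A scheduled gate avoids the collapse).** *In Theorem 2, replace the gate update from step $t_0$ on by $u_{t+1}=v_{t+1}=u_t+\lambda_g\eta_t$, and change nothing else. For every sufficiently large $t_0$, there is $c>0$ with $\mathcal E_t(\lfloor cS_t\rfloor)\to0$.*

## 4 WHY CORRECTIONS STOP THE GROWTH: PROOF SKETCHES

**Corrections reward leakage.** For this sketch, suppose all gaps are equal. By (1), the stale records of a correction and of a spaced overwrite have odds
$$e^{-h-\rho M}\qquad\text{and}\qquad e^{-2h+\rho M}. \tag{3}$$
The first dominates when binding is nearly exact, so training increases the leakage. The two balance at $\rho M\approx h/2$, and the larger is always at least $e^{-3h/2}$.

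**Extrapolation hides the matching signal.** Both terms in (3) depend on matching and binding only through the product $\rho M$. Only off-key records distinguish the two factors. If the range is at least $R+2$, their training odds are at most $e^{-2h}$, which is exponentially below $e^{-3h/2}$. The gradients for $q$ and $u$ are then almost proportional on every batch, with opposite signs.

**Normalization gives a conservation law.** Adam removes the proportionality factor. Variation between batches keeps its denominators at the scale of (3), even if the two terms cancel on average. The normalized updates are therefore equal and opposite up to a summable error, and
$$|q_t|/\lambda_m+|u_t|/\lambda_g \tag{4}$$
converges as long as $u_t$ stays away from zero. But range $r$ requires $\rho<2/(r+1)$, so a diverging range requires $|u_t|\to\infty$. This contradiction gives Theorem 1(a). For part (b), the tables converge and $q_t$ stays bounded, so matching cannot keep pace with recency.

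## 5 DISCUSSION

In this model, Adam's growing range depends on which correct examples are absent from training. It cannot be extended to minibatch training on unrestricted short inputs by changing the width, the multipliers, or the balanced initialization. Proposition 3 shows that the additional data and the batch noise do no harm in the continuation once the gate is taken out of the optimizer's control.

The results have several limits. Theorem 1 gives failure infinitely often, and permanent failure is proved only in the setting of Theorem 2. We do not bound the time to collapse. Assumption B excludes an exactly constant full batch, where the two terms in (3) can cancel inside Adam's denominator. That case remains open, as do other learning-rate schedules and fully learned Transformers.

## ORGANIZATION OF THE APPENDICES

Appendix A expresses Adam's directions through the current state and proves the conservation law. Appendix B proves Theorem 1. Appendix C proves Theorem 2 and Proposition 3.

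## A TECHNICAL TOOLS: ROW GRADIENTS AND ADAM MOMENTS

### A.1 Conventions

All statements concern sufficiently large $t$. We write $S=S_t$ and let $N$ bound the training lengths. Constants $c,C>0$ do not depend on $t$ and may change between occurrences.

Write $f\preceq g$ if $f\le CS^Cg$. The symbol $\nu$ denotes a *negligible* quantity, one of absolute value $O(e^{-cS})$. Since $S=\eta^*\log t+O(1)$, every negative power of $t$ is negligible. A negligible quantity remains so after multiplication by $S^Ce^{C\sqrt S}$, and $\sum_t\eta_t|\nu|<\infty$.

Let $\varphi$ denote Adam's normalized direction, so that, for example, $q_{t+1}=q_t+\lambda_m\eta_t\varphi_q$. Cauchy–Schwarz and $\beta_1^2<\beta_2$ give $|\varphi|\le C_\beta$ for every coordinate and every gradient history. Hence all parameters are $O(S)$ and $M_{ab}=O(S^4)$.

Let $L_t$ be the least $L$ such that $\pi_{t-L},\dots,\pi_t$ include all of $\Pi$. Call step $t$ *good* if $L_t\le\sqrt{S_t}$. Almost surely,
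$$\sum_{t\text{ not good}}\eta_t<\infty,\qquad \frac1{S_t}\sum_{s<t}\eta_s\mathbf 1\{L_s\le L\}\to p_L\ \text{ for each }L,\qquad \lim_{L\to\infty}p_L=1. \tag{5}$$
This is immediate for recurrent batches. For i.i.d. batches, $\mathbb P(L_t>L)\le Ce^{-cL}$ once $L$ random batches have been drawn, so the first sum has finite expectation. The limits follow from the strong law for stationary finitely dependent sequences and summation by parts. We fix a schedule satisfying (5).

### A.2 Row gradients

Suppose $w>0$. Put $\kappa_X=2w\sigma(-w(1-2W_X))$, $\kappa_*=\max_X\kappa_X$, and $W_*=\max_XW_X$. The two maxima occur at the same row. For a non-target record, define
$$e_i=\frac{\partial\ell_X}{\partial\log o_i}=\begin{cases}\kappa_X(1-W_X)\alpha_i,&i\text{ wrong},\\-\kappa_XW_X\alpha_i,&\text{otherwise},\end{cases}\qquad \delta_i=Z_{a,a_{i-1}}-Z_{a,a_i}-Z_{a,a_{i_*-1}}.$$
Equation (1) becomes $\log o_i=-k_ih-M_{a,a_i}-\delta_i$. Set
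$$B_X=\sum_ie_i\delta_i,\qquad A_X=B_X+\sum_{i\text{ off-key}}e_iM_{a,a_i},\qquad H_X=\sum_ie_ik_i. \tag{6}$$
At a balanced state with $q\neq0$, the chain rule gives
$$-\partial_q\ell_X=\frac{A_X}{q},\qquad -\partial_u\ell_X=-2u\sigma(u^2)(1-\rho)B_X,\qquad -\partial_x\ell_X=\sigma(x)H_X. \tag{7}$$
Also $-\partial_w\ell_X=(1-2W_X)\sigma(-w(1-2W_X))$.

Call a record *active* unless $\delta_i$ vanishes identically in the parameters. We associate a vector $g\in\mathbb R^{\mathcal X}$ and a *mass* $\Gamma$ with each scalar. The sums in the table run over all training rows.

| Vector $g$ | Mass $\Gamma$ | Signed direction | Side condition |
|---|---|---|---|
| $B$ | $\Gamma_B=\rho\sum_{\text{active}}\lvert e_i\rvert$ | $-\operatorname{sgn}(u)\varphi_u$ | $\lvert u\rvert\succeq1$ |
| $A$ | $\Gamma_A=\Gamma_B+\sum_{\text{off-key}}\lvert e_i\rvert$ | $\operatorname{sgn}(q)\varphi_q$ | $\lvert q\rvert\succeq1$ |
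| $H$ | $\Gamma_H=\sum\lvert e_i\rvert$ | $\varphi_x$ | none |
| $(-\partial_w\ell_X)_X$ | sum of the entries | $\varphi_w$ | $W_*\le1/4$ |

In each case $\|g\|_\infty\preceq\Gamma$. Under the side conditions, one step cannot change the sign of $u$ or $q$.

### A.3 Freezing the gradient history

Let $\omega^{(j)}_s=(1-\beta_j)\beta_j^{t-s}/(1-\beta_j^{t+1})$ be Adam's averaging weights. Define
$$\Phi_t(g)=\frac{\sum_{s\le t}\omega^{(1)}_s\langle\pi_s,g\rangle}{\big(\sum_{s\le t}\omega^{(2)}_s\langle\pi_s,g\rangle^2\big)^{1/2}},\qquad [g]=\max_{\pi\in\Pi}|\langle\pi,g\rangle|.$$

**Lemma 4 (Directions from the current state).** *Let $t$ be good and $w\ge c$. Consider a line of the table whose side condition holds.*

*(i) If $[g]\succeq\Gamma$, the signed direction equals $\Phi_t(g)+\nu$. Changing the entries of $g$ by $\nu\Gamma$ changes $\Phi_t(g)$ negligibly.*

*(ii) There is $c_1>0$, depending only on the batches and $\beta_1,\beta_2$, with the following property. If $\max g\succeq\Gamma$ and $\min g\ge-c_1\beta_1^{L_t}\max g$, the signed direction is at least $c_1\beta_1^{L_t}$. The same holds with $g$ and the direction both negated.*

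*Proof.* During steps $s\in[t-\sqrt t,t]$, each parameter moves by $O(t^{-1/2})$. Therefore $M_{ab}$, $h$, $w$, $\log\rho$, and $\log\alpha_i$ change negligibly. So does $\log|e_i|$, unless $e_i$ vanishes identically. Since $\delta_i/\rho$ is a signed sum of matching advantages, $g$ changes by $\nu\Gamma$. The same conclusion for the decoder follows from $1-2W_X\ge1/2$.

The prefactor in (7) changes by a factor $1+\nu$, by the side condition. After division by the current prefactor, the negative batch gradient at each such step is thus $\langle\pi_s,g\rangle+\nu\Gamma$.

Older gradients are $O(S^C)$ and have total weight $O(e^{-c\sqrt t})$. Both $\Gamma$ and the absolute value of the prefactor are at least $\exp(-CS^C)$, and $S=O(\log t)$. Older steps therefore also contribute only $\nu\Gamma$. Using the triangle inequality for the denominator, Adam's rescaled numerator and denominator differ from those of $\Phi_t(g)$ by $\nu\Gamma$.

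The denominator of $\Phi_t(g)$ is at least $c\beta_2^{L_t/2}[g]\succeq e^{-C\sqrt S}\Gamma$, and $|\Phi_t|\le C_\beta$. This proves (i).

For (ii), every row has positive weight in some batch of $\Pi$, because $\xi$ has no zero entry. For small $c_1$, it follows that $[g]\ge c\max g$ and that the numerator of $\Phi_t(g)$ is at least $c\beta_1^{L_t}\max g$. The denominator is at most $C\max g$. Apply (i), noting that $\nu=o(\beta_1^{L_t})$ at good steps. □

The sign hypothesis in (ii) holds at good steps whenever $\min g\ge-|\nu|\max g$. We also use an averaged form. If $w\ge c$ and the side condition hold at all large steps, then for $x$ and $w$,
$$\max g\succeq\Gamma\ \text{ and }\ \min g\ge-o(1)\max g\ \text{ at all large steps}\quad\Longrightarrow\quad\text{the coordinate is at least }cS. \tag{8}$$
To see this, fix $L$ with $p_L>0$ and let $L'>L$. The direction is eventually at least $c_1\beta_1^L$ when $L_t\le L$, and positive when $L_t\le L'$. By (5), its weighted mean has lower limit at least $c_1\beta_1^Lp_L-C_\beta(1-p_{L'})$. This is positive for large $L'$.

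### A.4 The gate direction and the conservation law

Let $Z_{\rm c}$ be the least $Z_{ab}$ among pairs that have a correction in $\mathcal X$. For a number $T\ge0$, put
$$G_+=e^{-h-Z_{\rm c}},\qquad G_-=\max\{e^{Z-2h},T\},\qquad G=\max\{G_+,G_-\}.$$
Since $G_+G_-\ge e^{-3h}$, we have $G\ge e^{-3h/2}$.

**Lemma 5 (Coupling of binding and matching).** *Let $t$ be good. Suppose $h\ge cS$, $w\ge c$, $M\ge1$, $Z\le2h$, and all off-key training odds are at most $e^{-h}$. Assume one of the following.*

*(I) $T=0$, and all off-key training odds are at most $\nu G$.*

*(II) $Z\le h$. Each off-key training record either has odds at most $\nu G$, or lies in a non-correction row and has $\delta_i<0$ and $o_i\le T$. Some wrong off-key record of a non-correction row has $o_i=T$ and $\delta_i\le-\rho$.*

*Then:*

*(a) If $G_-\le\nu G_+$ and $|u|\succeq1$, then $\operatorname{sgn}(u)\varphi_u\le-c_1\beta_1^{L_t}$.*

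*(b) If $G_+\le\nu G_-$ and $|u|\succeq1$, then $\operatorname{sgn}(u)\varphi_u\ge c_1\beta_1^{L_t}$.*

*(c) If all off-key training odds are at most $\nu\rho G$ and $|u|\succeq1$, then*
$$\operatorname{sgn}(q)\varphi_q+\operatorname{sgn}(u)\varphi_u=\nu.$$

*(d) If all off-key training odds are at most $\nu\rho G$ and $G_+\le\nu G_-$, then $|q|$ decreases, whatever the value of $u$.*

*Proof.* **1. Loss slopes.** By (1), an on-key record has odds at most $e^{-h}$ if $k_i=1$, and at most $e^{Z-k_ih}$ in general. Thus only an on-key record with $k_i=2$ can have odds above $e^{-h}$, and its odds are at most $e^{Z-2h}\le1$. In every row,
$$\alpha_{i_*}\ge1/3,\qquad W_X\le\sigma(Z-2h)+Ne^{-h}.$$
A spaced overwrite for a pair attaining $Z$ has $W_X\ge\sigma(Z-2h)-Ne^{-h}$. The function $\log\kappa_X$ is $2w$-Lipschitz in $W_X$, and $we^{-h}\to0$. That row therefore has $\kappa_X\ge\kappa_*/2$.

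If $Z\le h$, every row has $W_X\le Ne^{-h}$, and hence $\kappa_X\ge\kappa_*/2$. This case applies whenever $G_+\ge G_-$.

**2. Leading terms.** Let $\Lambda=\rho\kappa_*G$. Call the stale record $i_*-1$ of a correction *positive*. It has $\delta_i\ge\rho$ and $o_i\le G_+$. Call a wrong record *negative* if it is on-key with $k_i=2$ and $\delta_i<0$, or is an off-key record of the second kind in (II). Negative records have $o_i\le G_-$. They occur only in non-correction rows, since an on-key record with $\delta_i<0$ requires an off-key target predecessor.

Some positive or negative record has $o_i=G$ and $|\delta_i|\ge\rho$. It comes from a correction attaining $Z_{\rm c}$, a spaced overwrite attaining $Z$, or the last clause of (II). By step 1, it satisfies $|e_i\delta_i|\ge\Lambda/18$.

**3. Remaining terms.** Every other active record has $|e_i|\le\nu\kappa_*G$, by the following cases.

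- If it is not wrong, step 1 gives $W_X\alpha_i\le Ne^{-h}(e^{-h}+G)$.
- If it is wrong and off-key, its odds are at most $\nu G$ by hypothesis.
- If it is wrong and on-key with $k_i=2$ and $\delta_i\ge0$, its odds are at most $e^{-2h}\le e^{-h/2}G$.
- If it is wrong and on-key with $k_i\ge3$, its odds are at most $e^{-h}G$.

A wrong on-key record with $k_i=1$ is either positive or inactive, so the list is complete. Since $|\delta_i|\preceq\rho$, these records contribute $\nu\Lambda$ to $B$. Also $\Gamma_B=O(\Lambda)$.

**4. Directions.** Every positive or negative record contributes a positive term to $\langle\xi,B\rangle$. Thus $\langle\xi,B\rangle\ge c\Lambda$. Because $\xi$ is a fixed linear combination of batches, $[B]\ge c\Lambda\succeq\Gamma_B$.

If $G_-\le\nu G_+$, the negative records also contribute only $\nu\Lambda$. Lemma 4(ii) then gives (a). The same argument for $-B$ gives (b).

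Under the odds hypothesis of (c) and (d), equation (6) gives $A=B+\nu\Lambda$ and $\Gamma_A=O(\Lambda)$. Moreover $|q|\succeq1$, since $M\ge1$ and the tables are $O(S)$. Lemma 4(i) gives $\Phi_t(A)=\Phi_t(B)+\nu$, which proves (c). Lemma 4(ii), applied to $-A$, proves (d). □

## B PROOF OF THEOREM 1

We assume that the range stays large and derive the hypotheses of Lemma 5 from that assumption alone. This is why no analysis of early training is needed.

### B.1 What a large range forces

**Lemma 6 (Necessary margins).** *Let $R\ge2$ bound the training lags, with $R\ge4$ if some training target has off-key neighbors on both sides. If $r=r_t\ge R+2$, then $r$ is finite and*
$$w>0,\qquad h\ge\log2,\qquad Z<2h,\qquad (1-\rho)M\ge J>(r-1)h,\qquad \rho<\frac2{r+1}.$$
*Moreover $W_*\ge\frac12e^{-3h/2}$, and all off-key training odds are at most $e^{-(r-R)h}$.*

*Proof.* A one-record input gives $w>0$. Attention does not depend on the values, so we may make every non-target record wrong. Hence the non-target odds sum to less than one on every input of lag at most $r$.

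Applying this to the key strings $a^L$, for all $L$, gives $h\ge\log2$. The strings $aba$ give $Z<2h$. The last records of $ac^{r-1}$ and $bac^{r-1}$ give $J>(r-1)h$, so $r$ is finite. Taking $b=c$ in the definition of $J$ gives $(1-\rho)M\ge J$. Combining this with $\rho M<2h$ bounds $\rho$.

A correction and a spaced overwrite for the same pair contain wrong records whose odds multiply to $e^{-3h}$. Since $\alpha_{i_*}>1/2$, this bounds $W_*$.

Finally, apply (1) to an off-key record. If its predecessor is off-key, then $\log o_i\le-k_ih-J\le-(r-R)h$. Otherwise $k_i\ge-1$ and
$$\log o_i\le-k_ih-J+Z\le-(r-3+k_i)h.$$
This suffices when $k_i\ge1$ or $R\ge4$. In the remaining case $k_i=-1$ and the target's predecessor is on-key. Then $\log o_i\le h-(1-\rho)M\le-(r-2)h$. □

### B.2 Recency grows and the gate remains leaky

**Lemma 7 (Consequences of sustained extrapolation).** *With $R$ as in Lemma 6, suppose that $r_t\ge R+2$ eventually and $(r_t-R-\frac32)h_t\to\infty$. Then eventually $w\ge c$, $h\ge cS$, and $\rho\succeq1$. At good steps, Lemma 5 applies in case (I), and all off-key training odds are at most $\nu\rho G$.*

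*Proof.* **1. Decoder.** Prepend a record with key $a_1$ to a training row. The lag and all existing odds are unchanged, and the new record has odds at least $\exp(-CS^4)$. The enlarged sum of non-target odds is below one. The original row therefore has $1-2W_X\ge\exp(-CS^4)$.

Every late negative batch gradient for $w$ is thus at least $\exp(-CS^4)$. Earlier steps contribute $O(\beta_1^t)$ to its first moment. So $w$ is eventually positive and increasing.

**2. Recency.** With $\bar k=\sum_j\alpha_jk_j$, equation (6) reads
$$H_X=\kappa_X\sum_{i\text{ wrong}}\alpha_i(k_i-\bar k).$$
Let $k_0=1$ if the target's predecessor is on-key, and $k_0=2$ otherwise. Every wrong on-key record has $k_i\ge k_0$. By (1) and Lemma 6, a record at distance $k>k_0$ has odds at most $2^{2k_0-2-k}$. Hence
$$k_0-\bar k\ge\alpha_{i_*}\Big(k_0-\sum_{k_0<k\le N}(k-k_0)2^{2k_0-2-k}\Big)\ge c.$$
The last inequality holds because the corresponding infinite sum equals $2^{k_0-1}=k_0$.

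It follows that $H_X\ge\kappa_X\big(cW_X-Ce^{-(r_t-R)h}\big)$. By hypothesis and Lemma 6, $e^{-(r_t-R)h}=o(W_*)$. Also $\Gamma_H\le C\kappa_*W_*$. Thus $\max H\ge c\Gamma_H$ and $\min H\ge-o(1)\max H$. Now (8) gives $h\ge x\ge cS$.

**3. Gate.** Off-key odds are at most $e^{-2h}\le e^{-h/2}G$, so case (I) holds. If $|u|\ge2\sqrt{\log S}$, then $\rho\le e^DS^{-8}$ and $Z\le1$. Hence $G_-\le e^{2-h}G_+$, and Lemma 5(a) makes $|u|$ decrease at good steps.

The other steps have finite total length by (5). Therefore $|u|\le2\sqrt{\log S}+C$, which gives $\rho\succeq1$. Consequently $e^{-2h}\le\nu\rho G$. □

### B.3 The two contradictions

**Part (a).** Suppose $r_t\to\infty$, and choose $R\ge4$ bounding the training lags. Since $h\ge\log2$, Lemma 7 applies. Lemma 6 gives $\rho\to0$, so $|u_t|\to\infty$. By Lemma 5(c) and (5), the increments of (4) are absolutely summable. Thus $|u_t|$ is bounded, a contradiction.

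**Part (b).** Suppose $r_t\ge R+2$ eventually. Since $\frac12e^{-3h/2}\le W_*\to0$, we have $h\to\infty$, and Lemma 7 applies.

By (8), $w\ge cS$. The table gradients are then $\preceq\kappa_*\le2we^{-w/2}$, so they and their first moments are negligible. Because $E>0$, each table step has size $\eta_t\nu$. The tables converge.

At $u=0$, the ratio $\rho/(1-\rho)$ equals $e^D/4$. Since $R+1>2e^{-D}$, there are $u_*,\varepsilon>0$ such that
$$(R+1)\frac{\rho}{1-\rho}\ge\frac12+\varepsilon\qquad\text{whenever }|u|\le2u_*.$$
For such $u$, Lemma 6 gives $Z\ge Z_{\rm c}\ge\rho M\ge(\frac12+\varepsilon)h$. Hence $G_+\le e^{-2\varepsilon h}G_-$.

Consider
$$I=\frac{|q|}{\lambda_m}+\frac{\max\{|u|,u_*\}}{\lambda_g}.$$
At a good step, $I$ increases by at most $\eta_t\nu$:

- For $|u|\ge2u_*$, this is Lemma 5(c).
- For $u_*/2\le|u|<2u_*$, Lemma 5(b) says that $|u|$ increases. The maximum increases by no more than $|u|$ does, so Lemma 5(c) again suffices.
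- For $|u|<u_*/2$, the maximum is unchanged and $|q|$ decreases by Lemma 5(d).

Together with (5), this bounds $q_t$. Since the tables converge, $M$ is bounded. This contradicts $M>h\to\infty$. □

## C PROOFS OF THEOREM 2 AND PROPOSITION 3

### C.1 An invariant region

Choose a closed ball around the successful run's limiting tables on which all gaps are positive. Let $\gamma\in(0,1]$ bound the ratio of the smallest gap to the largest from below on this ball, and set $\varepsilon=\gamma/20$. Every pair now has a correction, so $Z_{\rm c}=\rho M\ge\gamma Z$.

Since $R>2e^{-D}$, choose $u_*>0$ such that $R\rho/(1-\rho)>1/2$ on $[0,2u_*]$. Put $c_*=c_1\beta_1^{L_0}$ and $c_2=\frac14\min\{1,c_*\}\min\{\lambda_x,\lambda_w\}$. The region $\Omega$ requires the tables to lie in the ball, $h,w\ge c_2S$, $q>0$, and
$$Z\le(1-4\varepsilon)h,\qquad M\ge(R+2\varepsilon)h,\qquad J\ge\Big(R+\frac{\gamma\varepsilon}4\Big)h,\qquad u\ge u_*. \tag{9}$$

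By (2), the successful run has $Z\to0$, $M/h\to\infty$, and $u\to\infty$. For large $t_0$, the continued run therefore lies well inside $\Omega$ through step $t_0+L_0$. After that, $L_t\le L_0$ and every step is good.

Lemmas 4 and 5 depend on the parameter history only through the universal step bound. Their constants in $\Omega$ are thus independent of $t_0$.

**Lemma 8 (Directions in the region).** *At a large step $t\ge t_0+L_0$ with state in $\Omega$, Lemma 5 applies in case (II) with $T=e^{(R-1)h-J}$. All off-key training odds are at most $T$, and $\varphi_x,\varphi_w\ge c_*$. Moreover,*
$$\rho e^{Z-2h}\le\nu(\rho G_++T)\quad\Longrightarrow\quad\varphi_q\ge c_*. \tag{10}$$

*Proof.* By (1), an off-key record has odds at most $T$ if its predecessor is off-key. Otherwise its odds are at most $e^{h-J+Z}\le T$, using $R\ge3$. By (9), $T\le e^{-(1+\gamma\varepsilon/4)h}$.

For a triple attaining $J$, the last record of the key string $bac^{R-1}$ has odds $T$ and $\delta_i=-Z_{ab}\le-\rho$. This string occurs in $\mathcal X$ with that record wrong.

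Let $T_0=e^{(R-1)h-M}$. An off-key record has odds at most $T_0$ if $\delta_i\ge0$. The same bound holds in a correction row, by (1), $Z\le h$, and $R\ge3$. Since $J\le M-Z_{\rm c}$, we have $G^2\ge TG_+\ge T_0e^{-h}$. Therefore
$$T_0/G\le e^{-(M-Rh)/2}\le e^{-\varepsilon h}.$$
This verifies (II).

All non-target training odds are now at most $e^{-h}$, and all slopes satisfy $\kappa_X\ge\kappa_*/2$. The row $((a,-1),(a,+1);?a)$ has $H_X\ge c\kappa_*e^{-h}\ge c\Gamma_H$. Negative terms in $H$ come from records that are newer than the target or are not wrong. Their total is $O(\kappa_*(T+e^{-2h}))=\nu\kappa_*e^{-h}$. Lemma 4(ii) gives $\varphi_x\ge c_*$. It also gives $\varphi_w\ge c_*$, since $W_*\le1/4$.

For (10), write $A_X=\sum_ie_i(\delta_i+M_{a,a_i})$. At an off-key record, $\delta_i+M_{a,a_i}\ge M-2Z\ge1$. Thus wrong off-key records contribute positively, as do the stale records $i_*-1$ of corrections. The largest such contribution is at least $c\kappa_*(\rho G_++T)$, and their total mass is $O(\kappa_*(\rho G_++T))$.

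All other terms have total size and mass $\preceq\kappa_*(\rho e^{Z-2h}+e^{-h}T)$. Under the hypothesis of (10), this is negligible relative to $\kappa_*(\rho G_++T)$. Lemma 4(ii) applies. □

**Lemma 9 (Invariance).** *For sufficiently large $t_0$, the continued run remains in $\Omega$ and its tables converge.*

*Proof.* We argue by induction on the step. Lemma 8 preserves $h,w\ge c_2S$ and makes $h$ increasing.

The table gradients are negligible in $\Omega$ and along the successful run, as in Appendix B.3. Thus each table step has size $\eta_t\nu$, uniformly in $t_0$. For large $t_0$ the tables cannot leave the ball, and their total movement is finite.

In $\Omega$, we have $q\ge c\sqrt S$. One step changes $\log m$ by $O(\eta_t/\sqrt S)$, $\log h$ by $O(\eta_t/S)$, and each log gap by $\eta_t\nu$. It changes $\log\rho$ by $O(\eta_tS)=o(1)$. Whenever Lemma 5(b) applies, $\log\rho$ falls by at least $c\eta_t$, because $u\ge u_*$.

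In particular, $Z/h$, $M/h$, $J/h$, and $u$ change by factors $1+o(1)$ in one step. It suffices to show inward motion in a fixed strip beside each boundary in (9).

*Leakage.* If $Z\ge(1-5\varepsilon)h$, then $Z+Z_{\rm c}\ge(1+\gamma/2)h$. So $G_+\le e^{-\gamma h/2}G_-$. Lemma 5(b) applies and $Z/h$ decreases.

*Gate.* If $u\le2u_*$, then $(1-\rho)M\ge J\ge Rh$ gives $Z_{\rm c}\ge(\frac12+c)h$. Lemma 5(b) applies and $u$ increases.

*Matching.* If $M\le(R+3\varepsilon)h$, then $T\ge e^{-(1+3\varepsilon)h}$, whereas $e^{Z-2h}\le e^{-(1+4\varepsilon)h}$. By (10), $\varphi_q\ge c_*$. Here $q=O(\sqrt S)$, so $\log m$ rises by at least $c\eta_t/\sqrt S$. Hence $M/h$ increases.

*Net margin.* If $J\le(R+\gamma\varepsilon/2)h$, the bound on $M$ gives $Z\ge\varepsilon h$. Then
$$G_+\le e^{-(1+\gamma\varepsilon)h}\le e^{-\gamma\varepsilon h/2}\,T,$$
so Lemma 5(b) applies. Every triple with $M_{ac}-Z_{ab}\le(R+\varepsilon)h$ has $Z_{ab}\ge\varepsilon h$ and $M_{ac}\le(R+2)h$. For each such triple, $(M_{ac}-Z_{ab})/h$ rises by at least $c\eta_t-O(\eta_t/\sqrt S)>0$. The other triples cannot reach the boundary in one step. □

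### C.2 Success through lag $R+1$

Consider any input of lag at most $R+1$. By (1) and (9), the records before the target have total odds at most
$$\sum_{k\ge1}e^{Z-kh}\le\frac{e^{-4\varepsilon h}}{1-e^{-h}}.$$
Each of the at most $R$ newer records has odds at most $e^{Rh-J}\le e^{-\gamma\varepsilon h/4}$. Attention therefore concentrates on the target, uniformly over these inputs. Since $w\to\infty$, we obtain $\mathcal E_t(R+1)\to0$.

### C.3 Failure at lag $R+2$

Constants may now depend on $t_0$. If $u\ge2\sqrt{\log S}$, then $Z\le1$ and $G_-\le\nu G_+$, so $u$ decreases. Hence $u=O(\sqrt{\log S})$ and $\rho\succeq1$.

Put $\psi=(Z+Z_{\rm c})/h$. When $\psi\ge1.01$, Lemma 5(b) makes $\log\psi$ fall by at least $c\eta_t$. Thus $\psi\le1.02$ eventually.

Call a maximal interval of steps with $J\ge(R+\frac34)h$ an *excursion*. During an excursion, $T\le e^{-7h/4}\le\nu\rho G$, so Lemma 5(c) applies. The quantity (4), and therefore $q$, stays bounded on it. Since $h\to\infty$, every excursion is finite.

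Consider an excursion starting at a late step $s$. Then $J_s/h_s=R+\frac34+o(1)$. Fix a triple $(a,b,c)$ attaining $J_s$; it has $M_{ac}/h\le R+2$ at step $s$. We bound both terms of $M_{ac}-Z_{ab}$ throughout the excursion.

First, the conservation law gives
$$q_t\le q_s+(\lambda_m/\lambda_g)u_s+o(1)=(1+o(1))q_s.$$
The tables converge and $h$ increases, so $M_{ac}/h$ rises by at most $o(1)$.

Second, suppose $\psi\le0.99$ at a step of the excursion. Then $G_+\ge e^{-3h/2}$ and $e^{Z-2h}\le e^{-0.01h}G_+$, so $G_-\le\nu G_+$. By Lemma 5(a), $\log\rho$ rises by at least $c\eta_t$, and $\psi$ increases. Consequently, throughout the excursion,
$$\psi_t\ge\min\{\psi_s,0.98\}\ge\psi_s-0.04.$$
The ratio $Z_{ab}/(Z+Z_{\rm c})$ is at most one and converges, because it depends only on the tables. Hence $Z_{ab}/h$ falls by at most $0.04+o(1)$.

These bounds give $J\le(R+0.8)h$ at all large steps, inside or outside excursions. At such a step, take a triple attaining $J$ and the input
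$$((b,-1),(a,+1),(c,-1)^{R+1};?a).$$
Its lag is $R+2$, and its newest record has odds $e^{(R+1)h-J}\ge e^{h/5}$. Every non-target record is wrong and $w\to\infty$. Thus $\mathcal E_t(R+2)\to1$, which completes the proof of Theorem 2. □

### C.4 The scheduled gate

Under the schedule of Proposition 3, every parameter still moves by $O(\eta_t)$ per step. The conclusions of Lemma 8 for $q$, $x$, and $w$ remain valid, because their proofs do not use the gate's update rule.

For large $t_0$, we have $u\ge\lambda_gS/2$. Hence $\rho\le Ce^{-cS^2}$ and $Z\le1$. While the state lies in $\Omega$, we get $e^{Z-2h}\le e^{2-h}G_+$. So (10) gives $\varphi_q\ge c_*$ at every step after $t_0+L_0$. The bounds on $h$, $w$, and the tables persist as in Lemma 9.

It follows that $q\ge cS$ and $J\ge M-1\ge cS^2$, while $h\le CS$. These estimates imply (9), so the run remains in $\Omega$.

On an input of lag at most $r$, the total non-target odds are at most
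$$\frac{e^{1-h}}{1-e^{-h}}+re^{1+(r-1)h-J}.$$
This tends to zero for $r=\lfloor c'S\rfloor$ with $c'>0$ small enough. Since $w\to\infty$, Proposition 3 follows. □
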